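# Explosive Convexity with Many States: Exact Asymptotics of the Value Function in Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the shape of the optimal value function near certainty in discounted experimentation problems with any finite number of states, at every discount factor. Each unlikely state $i$ has its own patience threshold. Above it, the state contributes $c_ix_i^{\alpha_i}$ to the value, where $x_i$ is its probability. At the threshold a logarithm appears, and in smooth problems the states below their thresholds jointly contribute an explicit quadratic form. These contributions add, however beliefs approach certainty. With lattice signals, $c_i$ becomes a periodic function of $\log x_i$. This extends, sharpens and corrects the two-state theorem of Anderson and Smith (2006). We also show that: (a) a free choice among experiments replaces the sum by a norm; (b) with three or more states, explosive convexity can coexist with incomplete learning; (c) the gap between optimal and myopic actions obeys an exact asymptotic formula.

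## 1 Introduction

This paper asks what the option to learn is worth to a Bayesian decision maker who is nearly sure of the state. Anderson and Smith (2006), henceforth AS, found that with two states the answer involves a fractional power. Above a threshold discount factor $\delta$, the nonlinear part of the value function has order $x^\alpha$ near the belief $x=0$, with $1<\alpha<2$. Their proof traps the value between two barriers with different leading constants. It therefore identifies an order of magnitude, but not a limit.

We allow states $0,1,\dots,K$, and let the belief $x$ approach certainty of state 0. Let $a_0$ be the best action in that state, and $L_i$ the likelihood ratio of state $i$ to state 0 under $a_0$. For a patient decision maker with nonlattice signals, we prove
$$v(x)=\text{linear}+\sum_{i=1}^K c_ix_i^{\alpha_i}+o\Big(\sum_{i=1}^K x_i^{\alpha_i}\Big),\qquad \delta E[L_i^{\alpha_i}]=1 .$$
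The coefficient $c_i$ is the one from the problem with states 0 and $i$ alone. So the problem splits into $K$ two-state problems, although one action must serve them all and one signal moves every belief.

Proposition 1 treats the functional equation for a fixed action. Proposition 2 is the main result. It covers every discount factor, including those at which only some states are explosive. It needs no differentiability of the policy, and it allows finite action sets, which AS exclude. Proposition 3 allows several equally profitable experiments, in which case the states compete for attention.

Two corrections to the two-state statement emerge. With lattice signals, the nonlinear part need not be asymptotic to any multiple of $x^\alpha$. And if signals are merely continuous in the action, even the order $x^\alpha$ can fail. We give an example of each, and impose a Hölder condition to exclude the second.

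We then turn to beliefs at which learning stops early. AS show that explosive convexity is incompatible with an interior fixed point. With more states, a fixed point can confound some states and exclude others, and Proposition 4 gives the explosive expansion there. Proposition 5 computes the optimal amount of experimentation and the value of an extra signal.

The proof rests on extending the value function to negative probabilities. Convexity on this larger domain bounds the interaction between two states by a geometric mean of their separate sizes. Hölder's inequality then shows that discounted updating contracts such means, whichever optimal action is used.

The framework is that of Easley and Kiefer (1988). The equation for the exponent is due to AS and, for a fixed policy, to Anderson and Smith (2004). Proposition 1 adapts the tilting and smoothing method of Goldie (1991). Periodic coefficients are familiar in that theory (Grincevičius, 1975). The closest analogue of our additivity is the asymptotic independence of extremes in diagonal stochastic recursions (Mentemeier and Wintenberger, 2022; Damek, 2021; Damek and Mentemeier, 2025). That work also exploits a strict inequality between differently tilted multipliers, but it concerns stationary laws of uncontrolled linear recursions. Kaji, Kandori and Yamamoto (2026) approximate optimal policies near complete learning in Gaussian regression, where the states form a continuum.

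Section 2 gives an example and §3 the model. We fix the action in §4 and optimize it in §5. Applications follow in §6.

## 2 A Motivational Example

A forecaster announces $a\in[0,1]$ and earns $-(a-\theta)^2$, where $\theta\in\{0,1\}$. Each period she sees only a binary signal, correct with chance $2/3$. Let $\ell$ be her odds on state 1. Her gain over announcing 0 forever, per unit probability of state 0, solves
$$w(\ell)=(1-\delta)\frac{\ell^2}{1+\ell}+\delta\Big[\tfrac13w(2\ell)+\tfrac23w(\ell/2)\Big].\tag{1}$$
For $\delta>2/3$, the equation $\delta[\frac13 2^\alpha+\frac23 2^{-\alpha}]=1$ has a root $\alpha\in(1,2)$. Then $\ell^\alpha$ solves the homogeneous part of (1). But so does $\varphi(\log\ell)\ell^\alpha$, for any $\varphi$ of period $\log2$. We show in §4 that the relevant $\varphi$ is not constant.

A third state creates a further ambiguity. Every monomial $\ell_1^{\beta_1}\ell_2^{\beta_2}$ with $\delta E[L_1^{\beta_1}L_2^{\beta_2}]=1$ is now a homogeneous solution. By Hölder's inequality, this curve of exponents passes above the chord from $(\alpha_1,0)$ to $(0,\alpha_2)$. This suggests that mixed terms are small relative to $\ell_1^{\alpha_1}+\ell_2^{\alpha_2}$. Section 5 proves this for the Bellman equation.

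## 3 The Model

The state is $\theta\in\{0,\dots,K\}$, and we call $1,\dots,K$ the *rivals*. Each period the decision maker picks $a$ from a compact metric space $A$. Her expected payoff $u_\theta(a)$ is continuous in $a$. She observes a conditionally independent signal $\sigma$ with jointly measurable density $f_\theta(\sigma,a)$. The signal includes any payoff that she sees. Write $\pi(x,a)=\sum_\theta x_\theta u_\theta(a)$, and let $v(x)$ be her maximal average discounted payoff, with $0<\delta<1$.

Assume that $f_i=0$ wherever $f_0=0$. Let $L(a)$ be the random vector with entries $L_i(a)=f_i(\sigma,a)/f_0(\sigma,a)$. The expectation $E$ is taken in state 0, so $EL_i(a)=1$. Let $\mathcal W(a,b)$ be the least value of $E|L(a)-L(b)|$ over all couplings. Vectors are multiplied coordinatewise, $e_i$ is a unit vector, and $C$ is a constant that may change from line to line.

**Assumption 1.** *We have $\mathcal W(a,b)\to0$ as $a\to b$, and $\sup_aE|L(a)|^q<\infty$ for some $q>1$.*

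Let $A_0=\arg\max u_0$ and fix $a_0\in A_0$. Put $d_\theta(a)=u_\theta(a)-u_\theta(a_0)$. Write $d=(d_1,\dots,d_K)$ for the gains in the rival states, and $D=-d_0\ge0$ for the loss in state 0. A change of measure gives
$$v(x)=\pi(x,a_0)+x_0\,w(\ell),\qquad \ell_i=x_i/x_0,\tag{2}$$
where
$$w(\ell)=\sup\,(1-\delta)E\sum_{t\ge0}\delta^t[\ell^t\cdot d(a^t)-D(a^t)],\qquad \ell^0=\ell,\quad \ell^{t+1}=\ell^tL(a^t).$$
Here superscripts on $\ell$ and $a$ denote dates, and the supremum is over strategies.

This formula defines $w$ on all of $\mathbb R^K$. As a supremum of affine functions with bounded slopes, $w$ is convex and Lipschitz. It satisfies $0\le w(\ell)\le C|\ell|$ and the Bellman equation
$$w(\ell)=\max_{a\in A}\{(1-\delta)[\ell\cdot d(a)-D(a)]+P_aw(\ell)\},\qquad P_aF(\ell)\equiv\delta EF(\ell L(a)).\tag{3}$$
The function $w_i(s)=w(se_i)$ belongs to the problem with states 0 and $i$ alone. The static gain is $g(\ell)=\max_a[\ell\cdot d(a)-D(a)]$.

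**Some Examples.** The model covers McLennan's (1984) monopolist with any finite list of demand curves. It also covers bandits with correlated arms, and problems in which the decision maker chooses a free experiment along with a productive action.

## 4 The Analysis with a Fixed Action

Playing one action from $A_0$ for a period is always feasible, so (3) yields a linear inequality for $w_i$. We first show that this inequality turns an order bound into an exact asymptotic.

Let $L\ge0$ be a scalar with $EL=1$, $\delta EL^\alpha=1$ and $EL^q<\infty$, where $1<\alpha<q$. Put $PF(s)=\delta EF(sL)$ and $\mu=\delta E[L^\alpha\log L]$. Then $\mu>0$, since $\beta\mapsto\delta EL^\beta$ is convex and equals $\delta$ at 1. Call $L$ *lattice with span $\tau$* if $\log L\in\tau\mathbb Z$ a.s. on $\{L>0\}$, and $\tau>0$ is the largest such number.

**Proposition 1.** *Let $W$ be convex on $[0,\infty)$, with $0\le W(s)\le Cs$ and $R\equiv W-PW\ge0$.*

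*(a) If $W(s)\le Cs^\alpha$, then $W(s)=[\varphi(\log s)+o(1)]s^\alpha$ as $s\downarrow0$, where*
$$\varphi\equiv\frac1\mu\int_0^\infty\frac{R(s)}{s^{1+\alpha}}\,ds\ \ \text{(nonlattice)},\qquad \varphi(t)=\frac\tau\mu\sum_{k\in\mathbb Z}\frac{R(e^{t+k\tau})}{e^{\alpha(t+k\tau)}}\ \ \text{(span }\tau).\tag{4}$$
*The function $\varphi$ is finite and Lipschitz. It is strictly positive unless $W\equiv0$.*

*(b) If $R(s)/s^\alpha\to b<\infty$ as $s\downarrow0$, then $W(s)=[b/\mu+o(1)]s^\alpha\log(1/s)$.*

**Proof:** Define the law of $X$ by $\tilde E\psi(X)=\delta E[L^\alpha\psi(\log L);L>0]$. It is integrable, with mean $\mu$. Let $S_n$ be the associated random walk and $U=\sum_{n\ge0}\tilde{\Pr}(S_n\in\cdot)$. We use the renewal theorem on the line (Feller, 1971, §XI.9), in the following form:

- The measure $U$ is uniformly bounded on intervals of length one.
- In the nonlattice case, $\int\psi(t+y)U(dy)\to\mu^{-1}\int\psi$ as $t\to-\infty$, for every continuous $\psi$ with $\sum_k\sup_{[k,k+1]}|\psi|<\infty$.
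- In the lattice case, $U(\{k\tau\})\to\tau/\mu$ as $k\to\infty$.

Set $h(t)=e^{-\alpha t}W(e^t)$ and $r(t)=e^{-\alpha t}R(e^t)$, so that $h(t)=r(t)+\tilde Eh(t+X)$. Since $P^nW(s)\le C\delta^ns$, iteration gives
$$h(t)=\int r(t+y)\,U(dy).\tag{5}$$

*Part (a).* The function $h$ is bounded. It is Lipschitz, because convexity gives $0\le W'(s)\le W(2s)/s\le Cs^{\alpha-1}$. For every $z>0$ we have $\int_{-z}^zr\le2\|h\|_\infty\tilde E|X|$, so $r$ is integrable.

In the nonlattice case, average (5) over $[t,t+\varepsilon]$. The averaged $r$ meets the conditions of the renewal theorem, so the averaged $h$ tends to $\mu^{-1}\int r$. It differs from $h$ by at most $C\varepsilon$. Now let $\varepsilon\to0$.

In the lattice case, $h(t-n\tau)=\sum_kr(t+k\tau)U(\{(k+n)\tau\})$. Fatou's lemma shows that $\sum_kr(t+k\tau)<\infty$. Dominated convergence then gives $h(t-n\tau)\to\varphi(t)$. As $h$ is Lipschitz, so is $\varphi$, and the convergence is uniform on $[0,\tau]$.

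If $W\not\equiv0$, convexity makes $h(t)>0$ for all large $t$. By (5), $r$ cannot vanish identically. In the lattice case it cannot vanish on any coset of $\tau\mathbb Z$. Thus $\varphi>0$.

*Part (b).* Now $r$ is bounded, tends to $b$ at $-\infty$, and is at most $Ce^{(1-\alpha)t}$. Also $\tilde{\Pr}(S_n\le0)\le\tilde Ee^{(1-\alpha)S_n}=\delta^n$. So for $t<0$, the regions $y\le0$ and $y>|t|$ contribute $O(1)$ to (5). The remaining region contributes $[b/\mu+o(1)]|t|$, since $U((0,z])\sim z/\mu$. □

**Example: Persistent Oscillation.** In (1), $R(s)=(1-\delta)s^2/(1+s)$ and $\tau=\log2$. Lemma 2 below gives $w(s)\le Cs^\alpha$. By (4), the Fourier coefficient of $\varphi$ at frequency $\omega=2\pi n/\tau$ is
$$\frac{1-\delta}\mu\int_0^\infty\frac{s^{1-\alpha-\mathrm i\omega}}{1+s}\,ds=\frac{(1-\delta)\pi}{\mu\sin\pi(2-\alpha-\mathrm i\omega)}\ne0 .$$
Hence $w(s)/s^\alpha$ has no limit, for any $\delta\in(2/3,1)$. Yet the myopic policy is $a=x$ and the static value is $-x(1-x)$, so Assumptions 6, 8 and 9 of AS hold. (Their footnote 1 permits signals separate from payoffs.)

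## 5 The Value Function Near a Fixed Point

### 5.1 Analysis

We need actions that are almost optimal in state 0 to resemble optimal ones, both in payoffs and in signals.

**Assumption 2.** *For some $p\in(1,q)$, we have $|d(a)|\le CD(a)^{1-1/p}$.*

**Assumption 3.** *For some $\gamma>0$, we have $\min_{b\in A_0}\mathcal W(a,b)\le CD(a)^\gamma$.*

Assumption 2 gives $0\le g(\ell)\le C|\ell|^p$ on $\mathbb R^K$. It also makes the actions in $A_0$ payoff equivalent, though their signals may differ. When payoffs and signal laws are Lipschitz in $a$, and $u_0$ falls at least quadratically away from $a_0$, we may take $p=2$ and $\gamma=1/2$, provided $q>2$.

Two copies of one rival would enter the value through $(\ell_1+\ell_2)^\alpha$, which is not additive. We exclude this.

**Assumption 4 (Identification).** *If $a\in A_0$, $i\ne j$ and $L_i(a)=L_j(a)$ a.s., then $L_i(a)=1$ a.s.*

Assumptions 1–4 hold in all lemmas and propositions of this section. Define
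$$M_i(\beta)=\max_{a\in A_0}\delta E[L_i(a)^\beta].$$
This is convex and continuous on $[1,q)$, and $M_i(1)=\delta$. Call rival $i$ *explosive*, *critical* or *tame* according as $M_i(p)$ is above, equal to or below 1. Its threshold discount factor is thus $1/\max_{a\in A_0}E[L_i(a)^p]$.

For an explosive or critical rival, let $\alpha_i\in(1,p]$ be the unique root of $M_i=1$. Any action in $A_0$ attaining $M_i(\alpha_i)$ is a *best test* for $i$. For a tame rival, set $\alpha_i=p$. We measure size by
$$\rho(\ell)=\sum_i\rho_i(\ell_i),\qquad \rho_i(s)=\begin{cases}|s|^p\log(e+1/|s|)&i\text{ critical},\\ |s|^{\alpha_i}&\text{otherwise.}\end{cases}$$
Each $\rho_i$ increases in $|s|$, and $\rho_i(sz)\le\rho_i(s)\max(1,|z|)^p$.

Put $TF=\max_{a\in A_0}P_aF$. The operator $T$ is monotone and sublinear, so $|TF-TF'|\le T|F-F'|$. By Assumption 1, it preserves continuity of functions that grow no faster than $|\ell|^p$.

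**Lemma 1.** *There is $\kappa>0$ with the following property. If $|\ell|\le1$ and $w(\ell z)\le B(1+|z|)^p$ for all $z\in\mathbb R^K$, then*
$$0\le w(\ell)-Tw(\ell)\le C|\ell|^p+CB|\ell|^\kappa .$$
*If also $A_0=\{a_0\}$, then $|w(\ell)-Tw(\ell)-(1-\delta)g(\ell)|\le CB|\ell|^\kappa$.*

**Proof:** Let $a$ be dynamically or statically optimal at $\ell$. Since $w,g\ge0$ and $P_aw(\ell)\le C|\ell|$, we have $D(a)\le C|\ell|$. Assumption 3 supplies $b\in A_0$ and a coupling with $E|L(a)-L(b)|\le C|\ell|^\gamma$. Interpolating with the $q$th moment gives
$$\|L(a)-L(b)\|_p\le C|\ell|^\kappa,\qquad \kappa=\frac{\gamma(q-p)}{p(q-1)}.$$
The nonnegative convex function $z\mapsto w(\ell z)$ satisfies
$$|w(\ell z)-w(\ell z')|\le CB(1+|z|+|z'|)^{p-1}|z-z'|.$$
So Hölder's inequality yields $|P_aw(\ell)-P_bw(\ell)|\le CB|\ell|^\kappa$.

Taking $a$ dynamically optimal in (3) gives $w\le(1-\delta)g+Tw+CB|\ell|^\kappa$. Actions in $A_0$ have zero flow gain, so $w\ge Tw$. When $A_0=\{a_0\}$, taking $a$ statically optimal gives $w\ge(1-\delta)g+Tw-CB|\ell|^\kappa$. □

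**Lemma 2.** *We have $w\le C\rho$ on $\mathbb R^K$.*

**Proof:** Convexity gives $w(\ell)\le K^{-1}\sum_iw_i(K\ell_i)$, so it suffices to treat one rival. Let $\alpha=\alpha_i$, unless $i$ is tame, in which case take $\alpha\in(p,q)$ with $M_i(\alpha)\le1$.

Suppose $w_i(s)\le C|s|^\beta$ on $\mathbb R$ for some $\beta\in[1,p]$. This holds for $\beta=1$. Choose $\beta'$ with $1<\beta'\le\min(p,\beta+\kappa)$. Lemma 1 and the linear bound on $w$ give
$$(w-Tw)(se_i)\le C\psi(|s|),\qquad \psi(y)=\min(y,y^{\beta'}).$$

Start at $s$ and always play an action in $A_0$ attaining $Tw$. Let $s_t$ be the resulting odds. Then $\delta^t|s_t|^\alpha$ is a supermartingale. So the first time $\nu$ at which $|s_t|>y$ satisfies $E\delta^\nu\le\min\{1,(|s|/y)^\alpha\}$. Moreover, $\sum_t\delta^t\mathbf 1\{|s_t|>y\}\le\delta^\nu/(1-\delta)$ and $\delta^nEw_i(s_n)\to0$. Therefore
$$w_i(s)\le CE\sum_t\delta^t\psi(|s_t|)\le C\int_0^\infty\psi'(y)\min\{1,(|s|/y)^\alpha\}\,dy .$$

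For $|s|\le1$, this is $O(|s|^{\min(\beta',\alpha)})$ if $\beta'\ne\alpha$. It is $O(|s|^\alpha\log(e+1/|s|))$ if $\beta'=\alpha$. While $\beta'<\alpha$, we may repeat the argument with $\beta'$ in place of $\beta$. Finitely many rounds reach some $\beta'>\alpha$ for an explosive rival, and $\beta'=p$ for any other. □

Lemma 1 now applies with $B=C\rho(\ell)$, so
$$0\le w-Tw\le C|\ell|^p+C\rho(\ell)|\ell|^\kappa\qquad(|\ell|\le1).\tag{6}$$

Call a continuous $F$ on $\mathbb R^K_+$ *negligible* if $|F|\le C\rho$ and $F=o(\rho)$ at 0. In that case $T|F|$ is negligible too. Indeed, $|F(\ell L)|\le\rho(\ell)\,\varepsilon(|\ell||L|)(1+|L|)^p$ for a bounded function $\varepsilon$ that tends to 0 at 0, and Assumption 1 gives uniform integrability.

We control the interaction between rivals by
$$N(\ell)=\sum_{i\ne j}\rho_i(\ell_i)^{1-1/p}\rho_j(\ell_j)^{1/p}\le C\rho(\ell).$$

**Lemma 3.** *If $F$ is convex on $\mathbb R^K$ and $0\le F\le C\rho$, then $|F(\ell)-\sum_iF(\ell_ie_i)|\le CN(\ell)$.*

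**Proof:** We may assume that $\ell$ has at least two nonzero coordinates. Let $\rho_i\ge\rho_j$ be the two largest terms of $\rho(\ell)$, and put $z=(\rho_i/\rho_j)^{1/p}\ge1$. The convex function $t\mapsto F(\ell_ie_i+t(\ell-\ell_ie_i))$ lies between 0 and $C\rho_i$ on $[-2z,2z]$. Its slope on $[0,1]$ is therefore at most $C\rho_i/z$ in absolute value. So $|F(\ell)-F(\ell_ie_i)|\le C\rho_i/z$. Each remaining term $F(\ell_ke_k)$ is at most $C\rho_j\le C\rho_i/z$. Finally, $\rho_i/z\le N(\ell)$. □

**Lemma 4.** *There is $\lambda<1$ such that $TN\le\lambda N+F$ on $\mathbb R_+^K$, with $F$ negligible. If no rival is critical, we may take $F=0$.*

**Proof:** For $a\in A_0$ and $i\ne j$, Hölder's inequality gives
$$\delta E\big[L_i(a)^{\alpha_i(1-1/p)}L_j(a)^{\alpha_j/p}\big]\le\big(\delta EL_i(a)^{\alpha_i}\big)^{1-1/p}\big(\delta EL_j(a)^{\alpha_j}\big)^{1/p}\le1.\tag{7}$$
Suppose the left side equals 1. Then both factors equal 1, so neither likelihood ratio is constant, and $L_i^{\alpha_i}=L_j^{\alpha_j}$ a.s. If $\alpha_i<\alpha_j$, strict Jensen gives $1=EL_i=EL_j^{\alpha_j/\alpha_i}>1$. The reverse case is symmetric. Hence $\alpha_i=\alpha_j$ and $L_i=L_j$, contrary to Assumption 4.

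The left side of (7) is continuous on the compact set $A_0$, so it is at most some $\lambda<1$. This proves the lemma when no rival is critical.

For critical $i$ and $z\ge0$, we have $\rho_i(sz)\le\rho_i(s)[z^p+\varepsilon(s)]$, where $\varepsilon(s)=1/\log(e+1/s)$. Powers below one are subadditive, so the extra terms total at most $CN(\ell)\,\varepsilon(|\ell|)^{\min(1/p,\,1-1/p)}$. This is negligible. □

Rivals that are not explosive are sensitive to the local shape of the static gain. For them we need one more condition.

**Assumption 5.** *If some rival is not explosive, then $g(\ell)=G(\ell)+o(|\ell|^p)$ as $\ell\to0$ in $\mathbb R^K_+$, with $G$ homogeneous of degree $p$.*

Let $\ell_-$ be $\ell$ with all non-tame coordinates set to zero. For a belief $x$, define $x_-$ and $\rho(x)$ from $(x_1,\dots,x_K)$.

**Proposition 2.** *Let Assumptions 1–5 hold and $A_0=\{a_0\}$. Write $P=P_{a_0}$, $L=L(a_0)$ and $\mu_i=\delta E[L_i^{\alpha_i}\log L_i]$. For every $\delta\in(0,1)$, as $x_0\to1$,*
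$$v(x)=\pi(x,a_0)+\sum_{i\text{ explosive}}\varphi_i(\log x_i)\,x_i^{\alpha_i}+\sum_{i\text{ critical}}\frac{(1-\delta)G(e_i)}{\mu_i}\,x_i^p\log\frac1{x_i}+Q(x_-)+o(\rho(x)).\tag{8}$$
*Here:*

1. *The function $\varphi_i$ is given by (4) with $W=w_i$. It is a constant $c_i$ if $L_i$ is nonlattice, and periodic otherwise. It is strictly positive if $a_0$ is suboptimal in state $i$, and zero otherwise.*
2. *The tame term is $Q(x_-)=(1-\delta)\sum_{n\ge0}P^nG(x_-)$. It is absent if no rival is tame.*
3. *If all rivals are explosive, then $w(\ell)=\sum_iw_i(\ell_i)+O(\rho(\ell)^{1+\eta})$ as $\ell\to0$ in $\mathbb R_+^K$, for some $\eta>0$.*

**Proof:** Enlarge $\lambda<1$ so that $M_i(p)\le\lambda$ for every tame $i$.

**Step 1: One rival.** We have $w_i\ge Pw_i$. For explosive $i$, apply Lemma 2 and Proposition 1(a). If $d_i(a)>0$ for some $a$, then $w_i(s)\ge sd_i(a)-D(a)>0$ for large $s$. Otherwise $w_i=0$ on $[0,\infty)$. This gives part 1.

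For critical $i$, Lemmas 1 and 2 give $(w_i-Pw_i)(s)/s^p\to(1-\delta)G(e_i)$. Proposition 1(b) yields the logarithmic term.

**Step 2: Separation.** By Lemmas 1 and 2, $w-Pw-(1-\delta)g$ is negligible. Since $g$ is convex and $0\le g\le C|\ell|^p$,
$$|g(\ell)-g(\ell_-)|\le C|\ell|^{p-1}|\ell-\ell_-|=o(\rho).$$
The last equality uses $|\ell|^p=O(\rho)$ and $|\ell-\ell_-|^p=o(\rho)$. Thus $g(\ell)-G(\ell_-)$ is negligible, where $G(0)=0$. For each fixed $n$, iteration gives
$$w(\ell)=(1-\delta)\sum_{k<n}P^kG(\ell_-)+P^nw(\ell)+o(\rho).$$
We also have the following estimates, with $C$ independent of $n$:

- By Lemmas 3 and 4, $|P^nw(\ell)-\sum_iP^nw_i(\ell_i)|\le C\lambda^n\rho+o(\rho)$.
- For non-tame $i$, (6) makes $w_i-Pw_i$ negligible, so $P^nw_i=w_i+o(\rho)$.
- For tame $i$, Lemma 2 gives $0\le P^nw_i\le C\lambda^n\rho$. Likewise $0\le P^kG(\ell_-)\le C\lambda^k\rho$.

Together these imply
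$$\limsup_{\ell\to0}\frac{\big|w(\ell)-\sum_{i\text{ not tame}}w_i(\ell_i)-Q(\ell_-)\big|}{\rho(\ell)}\le C\lambda^n .$$
Let $n\to\infty$, and use Step 1 and (2). Replacing $\ell_i=x_i/x_0$ by $x_i$ costs $o(\rho)$, because each $\varphi_i$ is Lipschitz and $Q$ is homogeneous. This proves (8).

**Step 3: The error bound.** Let all rivals be explosive, and put $\Delta(\ell)=w(\ell)-\sum_iw_i(\ell_i)$. Choose $\varepsilon>0$ with $\alpha_i(1+\varepsilon)\le p$ and $\alpha_i\varepsilon\le\kappa$ for all $i$. By (6) and the linear bound on $w$, we have $|\Delta-P\Delta|\le C\sum_i\rho_i^{1+\varepsilon}$ everywhere. The operator $P$ multiplies this bound by at most some $\Lambda\ge2$. So Lemmas 3 and 4 give
$$|\Delta|\le C\lambda^n\rho+C\Lambda^n\rho^{1+\varepsilon}\qquad\text{for all }n.$$
Take the largest $n$ with $\Lambda^n\le\rho^{-\varepsilon/2}$. □

The expansion does not restrict the relative sizes of $x_1,\dots,x_K$. If all rivals are explosive and $a_0$ is suboptimal in each, it is an asymptotic equivalence for $v(x)-\pi(x,a_0)$. If a coefficient vanishes, (8) remains true, but in some directions it gives only an upper bound.

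**Example: Smooth Payoffs.** Let $A\subset\mathbb R^m$, let payoffs be $C^2$, and let $p=2$. Suppose $a_0$ is interior, and $u_0$ has negative definite Hessian $-\Gamma$ there. A Taylor expansion gives Assumption 5 with
$$G(\ell)=\tfrac12\sum_{i,j}G_{ij}\ell_i\ell_j,\qquad G_{ij}=\nabla u_i(a_0)^\top\Gamma^{-1}\nabla u_j(a_0).$$
Rival $i$ has threshold $1/EL_i^2$, and
$$Q(x_-)=\frac{1-\delta}2\sum_{i,j\text{ tame}}\frac{G_{ij}\,x_ix_j}{1-\delta E[L_iL_j]} .$$
So tame rivals interact at leading order. A rival stops interacting with the others once $\delta$ reaches its threshold.

**Example: Bandits.** Let $A$ be finite, let $a_0$ be unique, and let the likelihood ratios have all moments. Assumptions 1–3 then hold for every $p$. If the densities $f_\theta(\cdot,a_0)$ are distinct, every rival is explosive for $p$ large. So at every discount factor only the first sum in (8) appears, though some exponents may exceed 2.

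**Example: Continuity Is Not Enough.** Assumption 3 cannot be dropped. Modify §2 so that forecast $a$ brings a second independent signal with chance $\varepsilon(a)=1/\log(e/a)$, where $\varepsilon(0)=0$. Signal probabilities are continuous in $a$, and the static problem is unchanged.

Now $P_a=(1-\varepsilon)P+\varepsilon\delta^{-1}P^2$. Put $R=w-Pw\ge0$. Using the myopic forecast in (3) gives
$$R(s)+\delta^{-1}PR(s)\ge\varepsilon\big(s/(1+s)\big)(\delta^{-1}-1)Pw(s).$$
Suppose $w(s)\le Cs^\alpha$. The proof of Proposition 1(a) makes the left side integrable against $s^{-1-\alpha}ds$. That proposition also bounds $Pw(s)/s^\alpha$ away from zero near 0, so the right side is not integrable. Hence $w(s)/s^\alpha$ is unbounded.

We now let $A_0$ contain several experiments. The decision maker must then decide which rival to investigate.

**Proposition 3.** *Let Assumptions 1–4 hold, and let every rival be explosive. Define $H_i(\ell)=\varphi_i(\log\ell_i)\ell_i^{\alpha_i}$ by (4), using $W=w_i$ and a best test for $i$.*

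*(a) There is a unique continuous $V$ on $\mathbb R_+^K$ with $TV=V$ and $\max_iH_i\le V\le\sum_iH_i$. It satisfies $w=V+o(\rho)$ at 0.*

*(b) If each rival has a nonlattice best test, then $V(\ell)=\Psi(c_1\ell_1^{\alpha_1},\dots,c_K\ell_K^{\alpha_K})$, where $\Psi$ is the unique continuous solution of*
$$\Psi(y)=\delta\max_{a\in A_0}E\,\Psi\big(y_1L_1(a)^{\alpha_1},\dots,y_KL_K(a)^{\alpha_K}\big),\qquad \max_iy_i\le\Psi(y)\le\sum_iy_i .\tag{9}$$
*The function $\Psi$ is a monotone norm restricted to $\mathbb R^K_+$. It equals $\sum_iy_i$ if and only if one action is a best test for all rivals.*

**Proof:** By Lemma 2 and Proposition 1(a), $w_i(\ell_i)-H_i(\ell)$ is negligible. Moreover,
$$H_i(\ell)=\lim_{k\to\infty}e^{\alpha_ik\tau}w_i(e^{-k\tau}\ell_i),$$
where $\tau$ is the span, or any positive number in the nonlattice case. Since $P_aw_i\le w_i$ for $a\in A_0$, Fatou's lemma gives $P_aH_i\le H_i$. Equality holds at the chosen best test.

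Hence $T^n(\sum_iH_i)$ decreases in $n$, and $T^n(\max_iH_i)$ increases. The initial gap is at most $CN$, so by Lemma 4 the gap after $n$ steps is at most $C\lambda^nN$. The common limit $V$ is therefore a continuous fixed point, and the only one between these bounds.

By (6), $w-T^nw$ is negligible for each $n$. By Lemma 3, $|w-\sum_iH_i|$ is at most $CN$ plus a negligible function. Applying $T^n$ gives $|w-V|\le C\lambda^nN+o(\rho)$. Letting $n\to\infty$ proves (a).

The same iteration, with $y_i$ in place of $H_i$, constructs $\Psi$. It preserves convexity, monotonicity and homogeneity of degree one. Uniqueness in (a) identifies $V$. Finally, $\sum_iy_i$ solves (9) if a common best test exists. Conversely, evaluating (9) for this sum at $y=(1,\dots,1)$ produces a common best test. □

**Example: One Suspect at a Time.** Suppose $A_0$ consists of $K$ inspections. Inspection $k$ has $L_j=1$ for $j\ne k$. Its ratio $L_k$ has a nonlattice law on $\{0\}\cup[1,\infty)$, the same for each $k$. So an inspection either clears its suspect or weakly raises suspicion. Let $b=\Pr(L_k>0)$, and write $y_{(1)}\ge\dots\ge y_{(K)}$ for the ordered coordinates. Then
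$$\Psi(y)=\sum_{k=1}^K\chi^{k-1}y_{(k)},\qquad \chi=\frac{\delta(1-b)}{1-\delta b}.$$

To verify this, note that the formula is sublinear and obeys the bounds in (9). Inspecting a largest coordinate returns exactly $\Psi(y)$, because $\delta b\chi+\delta(1-b)=\chi$. On the cone $y_1\ge\dots\ge y_K\ge0$, the function $\Psi$ is linear, while the value of any given inspection is sublinear. At each generator $(1,\dots,1,0,\dots,0)$ of this cone, that value is $\Psi$ or $\delta\Psi$. So no inspection returns more than $\Psi$, and (9) holds.

### 5.2 Kullback-Leibler Distance

Let $a_0$ be unique, and suppose $KL_i=E[L_i\log L_i]>0$. The convex function $\beta\mapsto\log EL_i^\beta$ vanishes at 1, with slope $KL_i$. It equals $-\log\delta$ at $\alpha_i$. Hence
$$\alpha_i-1\sim\frac{1-\delta}{KL_i}\qquad(\delta\to1).$$

Suppose $a_0$ is suboptimal in every rival state, and beliefs approach certainty along an interior ray. The smallest exponent then dominates (8). For a patient decision maker, the value is thus governed by a rival that is *easiest* to distinguish from state 0. By contrast, the demand for large samples is governed by the pair of states that is hardest to distinguish (Moscarini and Smith, 2002). The difference arises from discounting: an unlikely state matters most when evidence for it can accumulate quickly.

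## 6 Applications

### 6.1 Incomplete Learning

Optimal learning can stop at a belief that confounds several states (McLennan, 1984; Loertscher and McLennan, 2012). We now expand the value at such a belief. In this subsection, replace Assumptions 1–5 by the following setting. Signals are finite with positive probabilities, and these probabilities and the payoffs are Lipschitz in $a$.

Let $x^*$ have support $S\ni0$. Let $a_0$ now denote an action whose signal law is the same in all states of $S$. Write $b_t$ for the distance of the date $t$ action from $a_0$, and $E_*$ for expectation under the prior $x^*$. Call $x^*$ a *strict fixed point* if, for some $k>0$, every strategy loses at least $kE_*\sum_t\delta^tb_t^2$ at $x^*$ relative to playing $a_0$ forever.

**Proposition 4.** *Let $x^*$ be a strict fixed point. Suppose the states $i\notin S$ have distinct signal laws under $a_0$, and $\delta E[L_i(a_0)^2]>1$. Let $\alpha_i\in(1,2)$ solve $\delta E[L_i(a_0)^{\alpha_i}]=1$. Write $y$ for the part of $x-x^*$ supported on $S$. Then, as $x\to x^*$,*
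$$v(x)=\pi(x,a_0)+w^*(y)+\sum_{i\notin S}\varphi_i(\log x_i)x_i^{\alpha_i}+o\Big(|y|^2+\sum_{i\notin S}x_i^{\alpha_i}\Big).$$
*Here $w^*(y)$ is determined by the states in $S$ alone, and $0\le w^*(y)\le C|y|^2$. Each $\varphi_i$ is constant if $L_i(a_0)$ is nonlattice, and periodic otherwise. It is strictly positive if and only if $a_0$ is suboptimal in state $i$.*

The proof is in Appendix A. Strictness can be checked from primitives. Consider an action at distance $b$ from $a_0$, and suppose that:

- its static loss at $x^*$ is at least $k_0b^2$;
- the vector $(d_\theta)_{\theta\in S}$ has length at most $k_1b$;
- any belief on $S$ moves by at most $k_2b$ in root mean square.

Let $x^t$ be the posterior from the prior $x^*$. Since it is a martingale,
$$E_*\sum_t\delta^t|x^t-x^*|^2\le\frac{k_2^2\delta}{1-\delta}E_*\sum_t\delta^tb_t^2 .$$
The flow loss is at least $k_0b_t^2-k_1|x^t-x^*|b_t$. By Cauchy-Schwarz, strictness holds if $k_0>k_1k_2\sqrt{\delta/(1-\delta)}$. This condition does not restrict the states outside $S$. So incomplete learning and explosive convexity can occur at the same belief.

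### 6.2 Experimentation and the Value of a Signal

Exact coefficients also let us compute how far the decision maker departs from myopic behavior. Return to Proposition 2, with all rivals explosive and nonlattice. Put $m_i(a)=\delta E[L_i(a)^{\alpha_i}]$.

**Proposition 5.** *(a) An extra signal with likelihood ratio vector $Y$, where $EY_i=1$ and $E|Y|^p<\infty$, is worth*
$$\sum_ic_i\big(EY_i^{\alpha_i}-1\big)x_i^{\alpha_i}+o(\rho(x)).$$

*(b) In the smooth payoff example, let signals be finite, with probabilities that are positive and $C^1$ near $a_0$. Then any optimal action $a^*(x)$ and the myopic action $\hat a(x)$ satisfy*
$$a^*(x)-\hat a(x)=\frac{\Gamma^{-1}}{1-\delta}\sum_ic_ix_i^{\alpha_i}\nabla m_i(a_0)+o(\rho(x)).$$

**Proof:** The signal in (a) is worth $x_0[Ew(\ell Y)-w(\ell)]$. Apply Proposition 2, using Lemma 2 for dominated convergence.

For (b), let $H(\ell)=\sum_ic_i\ell_i^{\alpha_i}$. We claim that $z\mapsto(w-H)(\ell z)$ has supremum norm and Lipschitz constant $o(\rho(\ell))$ on each compact box in $(0,\infty)^K$.

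Any sequence $\ell\to0$ has a subsequence on which each $\rho_i(\ell_i)/\rho(\ell)$ converges to some $y_i$. Along it, the convex functions $w(\ell z)/\rho(\ell)$ and $H(\ell z)/\rho(\ell)$ both converge to $\sum_ic_iy_iz_i^{\alpha_i}$. When convex functions converge pointwise to a $C^1$ function on an open convex set, they and their subgradients converge uniformly on compact subsets (Rockafellar, 1970, Theorems 10.8 and 24.5). The claim follows.

So $a\mapsto P_a(w-H)(\ell)$ has Lipschitz constant $o(\rho)$ near $a_0$. Both $a^*$ and $\hat a$ tend to $a_0$, since their losses $D$ are $O(|\ell|)$. Also $P_aH(\ell)=\sum_ic_i\ell_i^{\alpha_i}m_i(a)$. Optimality in (3) thus gives
$$(1-\delta)\nabla(\ell\cdot d-D)(a^*)+\sum_ic_i\ell_i^{\alpha_i}\nabla m_i(a^*)=o(\rho).$$
The first gradient vanishes at $\hat a$, so at $a^*$ it equals $(-\Gamma+o(1))(a^*-\hat a)$. Solve for $a^*-\hat a$. □

Each rival thus pulls the action toward experiments with a larger Rényi divergence of order $\alpha_i$ between that rival and state 0.

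## A Proof of Proposition 4

Vectors now have $K+1$ coordinates. For a strategy $\varsigma$, let $U_\theta(\varsigma)$ be its average discounted gain in state $\theta$ over playing $a_0$ forever. Define
$$w^*(\xi)=\max_\varsigma\,(x^*+\xi)\cdot U(\varsigma),\qquad \xi\in\mathbb R^{K+1}.$$
The maximum exists because signals are finite and $A$ is compact. The function $w^*$ is convex, with $0\le w^*(\xi)\le C|\xi|$, and $v(x)=\pi(x,a_0)+w^*(x-x^*)$. Put
$$\rho(\xi)=\sum_{\theta\in S}\xi_\theta^2+\sum_{i\notin S}|\xi_i|^{\alpha_i}.$$

Let $Z_{\theta,t}$ be the probability of the first $t$ signals in state $\theta$, divided by their probability under $x^*$. For every $n$, dynamic programming gives $w^*(\xi)=\max_\varsigma J_n(\xi,\varsigma)$, where
$$J_n(\xi,\varsigma)=E_*\Big[(1-\delta)\sum_{t<n}\delta^t\big((x^*+\xi)Z_t\big)\cdot d(a^t)+\delta^nw^*\big((x^*+\xi)Z_n-x^*\big)\Big].$$
A strategy that is optimal at $\xi$ attains this maximum for every $n$.

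**Claim 1.** *We have $w^*\le C\rho$. For $i\notin S$, $w^*(se_i)=H_i(s)+o(s^{\alpha_i})$ as $s\downarrow0$, where $H_i(s)=\varphi_i(\log s)s^{\alpha_i}$ and $\varphi_i$ is as stated.*

**Proof of Claim 1:** Strictness and Lipschitz payoffs give
$$w^*(se_\theta)\le\sup_\varsigma\Big\{C|s|\,E_\theta\sum_t\delta^tb_t-kx_0^*\,E_0\sum_t\delta^tb_t^2\Big\}.$$
The right side is the function $w$, evaluated at $|s|$, of a two-state problem with signal laws $f_0$ and $f_\theta$. That problem satisfies Assumptions 1–4 with $p=2$. Its rival is tame if $\theta\in S$, and explosive otherwise. Lemma 2 and convexity give $w^*\le C\rho$.

Playing $a_0$ first shows that $W(s)=w^*(se_i)$ satisfies $W\ge PW$. So Proposition 1(a) applies. Finally, $W\not\equiv0$ exactly when $d_i(a)>0$ for some $a$. □

Write $\xi=x-x^*=y+\ell$, where $\ell\ge0$ is supported off $S$, and abbreviate $\rho=\rho(\xi)$.

**Claim 2.** *Fix an integer $m\ge1$. If $\varsigma$ is optimal at $\xi$ or at $y$, then for some $n\in[m,2m]$,*
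$$\Big|J_n(\xi,\varsigma)-J_n(y,\varsigma)-\sum_{i\notin S}H_i(\ell_i)\Big|\le Cm^{-1/2}\rho+o(\rho),$$
*with $C$ independent of $m$.*

**Proof of Claim 2:** If $\varsigma$ is optimal at $\zeta$, then $w^*(2\zeta)\ge2w^*(\zeta)-x^*\cdot U(\varsigma)$. So its loss at $x^*$ is at most $w^*(2\zeta)$. Claim 1 and strictness give
$$E_*\sum_t\delta^tb_t^2\le C\rho.\tag{10}$$

The process $x^*Z_t$ is a martingale with increments at most $Cb_t$. Also $Z_{\theta,t}\le1/x^*_\theta$ for $\theta\in S$. Hence $\eta_t=(x^*+y)Z_t-x^*$ satisfies $\sum_t\delta^tE_*|\eta_t|^2\le C\rho$. Choose $n\in[m,2m]$ with
$$\delta^nE_*|\eta_n|^2\le C\rho/m.\tag{11}$$

There are finitely many histories of length at most $2m$, each with probability bounded away from zero. By (10), the actions at these histories lie within $O(\rho^{1/2})$ of $a_0$. So the flow terms in $J_n(\xi,\varsigma)$ and $J_n(y,\varsigma)$ differ by $O(|\ell|\rho^{1/2})$. This is $o(\rho)$, since every $\alpha_i<2$.

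For the same reason, the probabilities and likelihood ratios of these histories converge to those under $a_0$. Recall that $PH_i=H_i$ and that $\varphi_i$ is Lipschitz. Using the strict form of (7), we obtain $\lambda<1$ such that, for distinct $i,j\notin S$,
$$\delta^nE_*Z_{i,n}^{\alpha_i}=1+o(1),\qquad \delta^nE_*\big[Z_{i,n}^{\alpha_i/2}Z_{j,n}^{\alpha_j/2}\big]\le\lambda^n+o(1),$$
$$\delta^nE_*w^*(\ell_iZ_{i,n}e_i)=H_i(\ell_i)+o(\rho).$$

Put $z=\ell Z_n$. Lemma 3 with $p=2$, together with Claim 1, gives
$$\Big|w^*(\eta_n+z)-w^*(\eta_n)-\sum_{i\notin S}w^*(z_ie_i)\Big|\le C\Big(|\eta_n|^2+|\eta_n|\rho(z)^{1/2}+\sum_{\substack{i,j\notin S\\ i\ne j}}z_i^{\alpha_i/2}z_j^{\alpha_j/2}\Big).$$
Apply $\delta^nE_*$. By (11) and Cauchy-Schwarz, the right side becomes at most $C(m^{-1}+m^{-1/2}+\lambda^m)\rho+o(\rho)$. This proves the claim. □

Taking $\varsigma$ optimal at $\xi$ in Claim 2 bounds $w^*(\xi)-w^*(y)-\sum_iH_i(\ell_i)$ above by $Cm^{-1/2}\rho+o(\rho)$. Taking $\varsigma$ optimal at $y$ gives the matching lower bound. Let $\xi\to0$, and then $m\to\infty$. □

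## References

Anderson, A., and L. Smith (2004): "Assortative Matching and Reputation," issued in 2006 as Cowles Foundation Discussion Paper 1553.

Anderson, A., and L. Smith (2006): "Explosive Convexity of the Value Function in Learning Models," working paper.

Damek, E. (2021): "Stochastic Recurrence Equation with Diagonal Matrices," arXiv:2106.11243.

Damek, E., and S. Mentemeier (2025): "Hidden Regular Variation for Stochastic Recursions with Diagonal Matrices," arXiv:2510.23130.

Easley, D., and N. Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley.

Goldie, C. M. (1991): "Implicit Renewal Theory and Tails of Solutions of Random Equations," *Annals of Applied Probability*, 1, 126–166.

Grincevičius, A. K. (1975): "One Limit Distribution for a Random Walk on the Line," *Lithuanian Mathematical Journal*, 15, 580–589.

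Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Loertscher, S., and A. McLennan (2012): "Some People Never Learn, Rationally," working paper.

McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 331–347.

Mentemeier, S., and O. Wintenberger (2022): "Asymptotic Independence ex machina: Extreme Value Theory for the Diagonal SRE Model," *Journal of Time Series Analysis*, 43; arXiv:1907.10379.

Moscarini, G., and L. Smith (2002): "The Law of Large Demand for Information," *Econometrica*, 70, 2351–2366.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton University Press.
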